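# On the tradeoff of average power and individual average delays for single hop networks: which queues have to grow

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $N$ queues that share a transmitter, with finite-state IID fading and bounded IID arrivals of nonsingular covariance. The average power may exceed the minimum required for stability by only $V$. We ask which queues have to grow as $V\downarrow0$, and how fast.

For an arbitrary continuous power function, we determine the region of achievable vectors of average queue lengths, over all policies, up to a factor $O(\log(1/V))$. The criterion consists of one inequality for each linear combination of the queues.

We then assume that zero lies in the support of the arrivals, and that either the batch sizes are integers or the power function is subanalytic. In this case we determine the region up to a constant factor. It is a finite union of orthants. The polynomial growth rates form a fixed list, which the scheduler can reassign among the queues but cannot improve. The possible assignments are the flags of bases of a flag matroid. Each remaining queue is logarithmic or bounded, and a face of the minimum power function decides which of them can be bounded together.

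## 1 Introduction

Sukumaran [1] studies the minimum average queue length when the average power is within $V$ of the minimum required for stability. For a single queue he finds four behaviours: bounded, $\log(1/V)$, $1/\sqrt V$ and $1/V$. In a discussion of two integer valued queues [1, Section 5.8.3], he observes that different queues of one network may grow at different rates.

This observation leads to the question of the present paper. *To what extent can the scheduler choose which users suffer the delay?*

We find that the growth rates belong to linear combinations of the queues rather than to the queues themselves. A queue of order $1/V$ may be unavoidable even though every individual queue can be kept bounded. We describe all the choices that are available.

### 1.1 Methodology

A *workload* is a linear combination $w\cdot Q$ of the queue lengths. To confine it to an interval of length $L$, the scheduler must push it up at some times and down at others, at an average rate of order $1/L$. Any linear part of the cost cancels between the two pushes. What is paid is a symmetric second difference $F$ of the minimum power function. All our lower bounds follow from this fact.

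For the upper bounds we choose $N$ workloads whose drifts can be controlled separately. In general, we obtain them by diagonalizing two ellipsoids simultaneously. For the constant-factor result we obtain them by Gaussian elimination, so that the fluctuations of a long queue never enter a shorter one.

### 1.2 System model

In slot $m$ the fade state is $H[m]$, a vector $S[m]$ is served, and then a vector $A[m]$ arrives. The vector of queue lengths evolves as

$$Q[m+1]=Q[m]-S[m+1]+A[m+1],\qquad S[m+1]\le Q[m].$$

The sequence $(H[m])$ is IID on a finite set. The sequence $(A[m])$ is IID in $[0,A_{max}]^N$ and independent of $(H[m])$. We use the two models of [1].

- **I-model:** $S[m]\in\{0,\dots,S_{max}\}^N$, and the arrivals and $Q[0]$ are integer vectors.
- **R-model:** $S[m]\in[0,S_{max}]^N$.

Serving $s$ in fade state $h$ costs $P(h,s)$, which is continuous in $s$. No convexity or monotonicity of $P$ is required. We assume A1 throughout, and A2 where stated.

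- **A1:** $\lambda=\mathbb EA[1]\in(0,S_{max})^N$, and the covariance matrix of $A[1]$ is nonsingular.
- **A2:** The zero vector belongs to the support of $A[1]$.

A policy chooses $S[m+1]$ as a randomized function of $H[m+1]$ and the history $\mathcal F_m$ of the first $m$ slots. Its performance measures are

$$\overline P=\limsup_{M\to\infty}\frac1M\sum_{m=1}^{M}\mathbb EP(H[m],S[m]),\qquad \overline Q_n=\limsup_{M\to\infty}\frac1M\sum_{m=0}^{M-1}\mathbb EQ_n[m].$$

As usual, the average delay of user $n$ is measured by $\overline Q_n/\lambda_n$.

### 1.3 Related work

Berry and Gallager [2] proved the $\Omega(1/\sqrt V)$ bound for one queue with strictly convex cost. Neely [3] extended it to several users and attained it up to a logarithmic factor. He also obtained $O(\log(1/V))$ on the linear pieces of a polyhedral cost. Logarithmic lower bounds based on long runs of unfavourable slots appear in [1] and [4], and Lemma 3.3 adapts that idea.

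Qu and Varma [5] obtain $\Theta(1/\sqrt V)$, without a logarithm, for one M/M/1 queue with arrival control. Their drift is inversely proportional to the distance from the ends of the buffer, and Lemma 4.3 uses a drift of the same shape. Comte et al. [6] exhibit a tradeoff of regret and delay at degenerate optima of matching models. Li and Neely [7] treat per-class delay constraints in an M/G/1 queue with power control, but not the growth rates studied here.

Workloads orthogonal to freely reversible displacements are due to Harrison and Van Mieghem [8], and are related to dual solutions in [9]. Workload relaxations with logarithmic regret appear in Meyn [10]. These ideas underlie the I-model case of our result. To our knowledge, the region of individual growth rates has not been described before.

### 1.4 Overview

Section 2 formulates the problem. Sections 3 and 4 give the lower and upper bounds, which are combined in Section 5. Section 6 contains examples. The main results are summarized below.

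| Model | Region of achievable $(\overline Q_1,\dots,\overline Q_N)$ |
|---|---|
| Either model, A1 | Determined up to $O(\log(1/V))$ by the workload inequalities (Proposition 5.1) |
| I-model, A1, A2 | Determined up to a constant; the orders are $1$, $\log(1/V)$ and $1/V$ (Proposition 5.3) |
| R-model with subanalytic $P$, A1, A2 | Determined up to a constant; the orders are $1$, $\log(1/V)$ and $V^{-1/r}$ for finitely many rational $r\ge1$ (Proposition 5.3) |

The letter $C$ denotes a positive constant that may change from line to line. It depends on the model, including $N$ and $\lambda$, but not on $V$, the policy or $Q[0]$. All results are for $V$ below a threshold that depends only on the model. We write $|\cdot|$ for the Euclidean norm and $\Delta Y=Y[m+1]-Y[m]$.

## 2 Problem formulation

### 2.1 The tradeoff region

For $\mu\in[0,S_{max}]^N$ let

$$c(\mu)=\min\{\mathbb EP(H,S):\mathbb ES=\mu\},$$

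where the minimum is over conditional laws of $S$ given $H$. These laws form a compact convex set. Hence the minimum is attained, and $c$ is bounded, convex and lower semicontinuous on the box. We put $c=\infty$ outside the box.

Fix a measurable selection of minimizers. To *transmit at rate $\mu$* means to draw $S$ from the minimizer for $\mu$. This is feasible whenever $Q_n\ge S_{max}$ for every $n$ with $\mu_n>0$.

Our objective is to characterize

$$\mathcal Q(V)=\{L\in\mathbb R_+^N:\text{ some policy has }\overline P\le c(\lambda)+V\text{ and }\overline Q_n\le L_n\text{ for all }n\}.$$

Since $Q[m]\ge A[m]$, every $L\in\mathcal Q(V)$ satisfies $L\ge\lambda$.

Fix a subgradient $\theta$ of $c$ at $\lambda$, and define

$$f(x)=c(\lambda+x)-c(\lambda)-\theta\cdot x\ge0,$$

$$F(z)=f(z)+f(-z)=c(\lambda+z)+c(\lambda-z)-2c(\lambda).$$

The function $F$ is even, convex, zero at $0$ and Lipschitz near $0$. It is infinite outside a bounded set. Let

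$$Z_V=\{z:F(z)\le V\},\qquad D_V(w)=\max_{z\in Z_V}w\cdot z .$$

Thus $D_V(w)$ is the largest two-way drift of the workload $w\cdot Q$ that the budget allows. The properties of $F$ give

$$V|w|/C\le D_V(w)\le C|w|. \tag{1}$$

### 2.2 Costs of power type

We say that $c$ is of *power type* at $\lambda$ if there are linearly independent vectors $u_1,\dots,u_d$, with $0\le d\le N$, and exponents $1\le p_1\le\dots\le p_d<\infty$ such that

$$\frac1C\sum_{i\le d}|u_i\cdot z|^{p_i}\le F(z)\le C\sum_{i\le d}|u_i\cdot z|^{p_i}\qquad\text{for $z$ near }0. \tag{2}$$

Let $r_1<\dots<r_k$ be the distinct exponents, and put

$$W_0=\{0\},\qquad W_j=\operatorname{span}\{u_i:p_i\le r_j\}.$$

These subspaces depend only on $c$ and $\lambda$, because $W_j^\perp=\{z:F(tz)=o(t^{r_j})\text{ as }t\downarrow0\}$ for $j\ge1$.

**Lemma 2.1.** *The function $c$ is of power type at $\lambda$ in each of the following cases.*

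1. *The I-model. Here $k=0$ if $c$ is differentiable at $\lambda$. Otherwise $k=1$, $r_1=1$, and $W_1$ is spanned by the differences of the subgradients of $c$ at $\lambda$.*
2. *The R-model, if every $P(h,\cdot)$ has a subanalytic graph. Here the exponents are rational.*

The proof is given in Appendix A. The second case covers power functions built by sums, maxima and minima from finitely many functions analytic on a neighbourhood of the box.

### 2.3 Patterns

Let $W\subseteq\mathbb R^N$ be a subspace and $J$ a set of queues. We call $J$ *independent* for $W$ if the restriction map $W\to\mathbb R^J$ is onto. We call it *spanning* if the map is one-to-one, and a *basis* if both hold. These are the usual notions for the column matroid of a matrix with row space $W$.

The matroids of $W_1\subset\dots\subset W_k$ form a flag matroid [11]. A *flag of bases* is a chain $J_1\subset\dots\subset J_k$ in which $J_j$ is a basis for $W_j$. We put $J_0=\emptyset$.

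Suppose that $J_1'\subseteq\dots\subseteq J_k'$ and that each $J'_j$ is spanning for $W_j$. Then there is a flag of bases with $J_j\subseteq J_j'$. Indeed, a basis for $W_{j-1}$ is independent for $W_j$, so it extends to a basis inside $J_j'$.

Next define

$$\Phi=\{\lambda+x:x\in W_k^\perp,\ f(x)=0\}.$$

A rate $\mu\ne\lambda$ belongs to $\Phi$ exactly when $c$ is affine on a segment that contains $\mu$ and has $\lambda$ in its relative interior. For the I-model, $\Phi$ is the cell of the polyhedral function $c$ that has $\lambda$ in its relative interior.

A set $B$ of queues is *pausable* if some $\mu\in\Phi$ has $\mu_n=0$ for all $n\in B$.

A *pattern* $\pi$ consists of a flag of bases and a pausable set $B$ disjoint from $J_k$. It defines the vector

$$L^\pi_n(V)=\begin{cases}V^{-1/r_j},&n\in J_j\setminus J_{j-1},\\ 1,&n\in B,\\ \log(1/V),&\text{otherwise.}\end{cases}$$

Patterns exist, since the empty set is pausable.

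## 3 Asymptotic lower bounds

In this section we fix $L\in\mathcal Q(V)$ and a policy that achieves it.

For $m\ge M$ we have $Q_n[M]\le Q_n[m]+(m-M)S_{max}$. Averaging over $M\le m\le M+\sqrt M$ and using $\overline Q_n<\infty$ gives

$$\mathbb E|Q[M]|=O(\sqrt M)=o(M). \tag{3}$$

Write $\langle Y\rangle$ for the limit of $M^{-1}\sum_{m<M}\mathbb EY[m]$ along a fixed nonprincipal ultrafilter. This average is linear and monotone. It obeys Jensen's inequality for $f$, since $f$ is a supremum of affine functions. Also, $\langle\Delta Y\rangle=0$ whenever $\mathbb E|Y[m]|=o(m)$.

Put $x[m]=\mathbb E[S[m+1]\mid\mathcal F_m]-\lambda$. By (3), $\langle x\rangle=0$.

**Lemma 3.1.** *Let $\xi[m]\in[0,1]$ be $\mathcal F_m$-measurable, and let $a=\langle\xi\rangle$ and $z=\langle\xi x\rangle$. Then $F(z)\le V$. If $a>0$, then also $af(z/a)\le V$.*

*Proof.* Since $H[m+1]$ is independent of $\mathcal F_m$, the conditional mean power in slot $m+1$ is at least $c(\lambda+x[m])$. Together with $\langle x\rangle=0$, this gives $\langle f(x)\rangle\le V$.

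By convexity and $f(0)=0$, we have $f(x)\ge f(\xi x)+f((1-\xi)x)$. The two arguments on the right have averages $z$ and $-z$. Jensen's inequality now gives $F(z)\le V$.

For the second claim, apply Jensen's inequality to the weighted average $\langle\xi\,\cdot\rangle/a$, and use $\langle\xi f(x)\rangle\le V$. ∎

**Lemma 3.2.** *For every $w\in\mathbb R^N$, we have $D_V(w)\sum_n|w_n|L_n\ge|w|^2/C$.*

*Proof.* We may take $|w|=1$. Let $Y=w\cdot Q$, and put

$$R=\max\Big(2\sum_n|w_n|L_n,\ \sqrt N(A_{max}+S_{max})\Big).$$

Then $|\Delta Y|\le R$, and Markov's inequality gives $\langle\mathbb I\{|Y|\le R\}\rangle\ge1/2$. Since $L\ge\lambda$, we also have $R\le C\sum_n|w_n|L_n$.

The convex function $\psi(y)=\sqrt{R^2+y^2}$ satisfies $|\psi'|\le1$ everywhere and $\psi''\ge1/(12R)$ on $[-2R,2R]$. Let $\sigma^2>0$ be the least eigenvalue of the arrival covariance. Since $A[m+1]$ is independent of $(\mathcal F_m,S[m+1])$, we have $\mathbb E[(\Delta Y)^2\mid\mathcal F_m]\ge\sigma^2$. Taylor's formula gives

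$$\mathbb E[\Delta\psi(Y)\mid\mathcal F_m]\ge-\psi'(Y)\,w\cdot x+\frac{\sigma^2}{24R}\,\mathbb I\{|Y|\le R\}.$$

The left side has average zero by (3). Hence $\langle\psi'(Y)\,w\cdot x\rangle\ge\sigma^2/(48R)$.

Apply Lemma 3.1 with $\xi=(1+\psi'(Y))/2$. It yields $z\in Z_V$ with $w\cdot z\ge\sigma^2/(96R)$. ∎

For a vector $y$ and a set $B$ of queues, write $y(B)=\sum_{n\in B}y_n$.

**Lemma 3.3.** *Suppose that A2 holds and $c$ is of power type at $\lambda$. If $B$ is not pausable, then $L(B)\ge\log(1/V)/C$.*

*Proof.* The function

$$\mu\mapsto f(\mu-\lambda)+\operatorname{dist}(\mu-\lambda,W_k^\perp)$$

is lower semicontinuous on the box and vanishes exactly on $\Phi$. By compactness, there is $\eta>0$ such that it is at least $2\eta$ whenever $\mu(B)\le2\eta$. By A2, the probability $\rho=\Pr\{A[1](B)\le\eta\}$ is positive.

Let $\xi_j[m]$ indicate that $m\ge j$ and that each of $A[m-j+1],\dots,A[m]$ satisfies $A(B)\le\eta$. In particular $\xi_0=1$, and $\langle\xi_j\rangle=\rho^j$. Define

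$$\mu_j=\lambda+\rho^{-j}\langle\xi_jx\rangle,\qquad y_j=\rho^{-j}\langle\xi_jQ(B)\rangle .$$

We have $\xi_{j+1}[m+1]=\xi_j[m]\,\mathbb I\{A[m+1](B)\le\eta\}$. The queue recursion and the independence of $A[m+1]$ therefore give

$$0\le y_{j+1}\le y_j-\mu_j(B)+\eta .$$

Since $y_0\le L(B)$, some $j\le L(B)/\eta$ has $\mu_j(B)\le2\eta$. For this $j$, one of two cases holds.

- $f(\mu_j-\lambda)\ge\eta$. Then Lemma 3.1 gives $V\ge\rho^j\eta$.
- $\operatorname{dist}(\mu_j-\lambda,W_k^\perp)\ge\eta$. Then $k\ge1$. For $z=\rho^j(\mu_j-\lambda)$, Lemma 3.1 and (2) give $V\ge F(z)\ge(\rho^j\eta)^{r_k}/C$. Here we apply (2) to $t_0z$ for a small fixed $t_0$, and use $F(z)\ge F(t_0z)$.

In both cases $\log(1/V)\le C(1+L(B))$. The set $B$ is nonempty, so $L(B)\ge\min_n\lambda_n$, and the claim follows. ∎

## 4 Asymptotic upper bounds

Our policies alternate between long *runs* near a target state $q^\circ$ and short resets. A run starts near $q^\circ$ and transmits at feasible rates $\lambda+x[m]$ until a stopping time $\tau$, where

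$$1\le\tau\le T=\lceil V^{-8}\rceil.$$

Time is counted from the start of the run. We write $\Sigma[Y]=\mathbb E\sum_{m<\tau}Y[m]$.

**Lemma 4.1.** *There is a constant $C_0$ with the following property. Let $q^\circ\in\mathbb Z_+^N$ with $|q^\circ|\le V^{-4}$, and let $L_n\ge1$ for all $n$. Suppose that, from every state within distance $C_0$ of $q^\circ$, a run satisfies $|Q[m]|\le V^{-4}$ for $m\le\tau$ and*

$$\Pr\{\tau=T\}\ge\tfrac12,\qquad\Sigma[f(x)]\le C_1VT,\qquad\Sigma[Q_n]\le C_1L_nT\quad\text{for all }n.$$

*Then $CL\in\mathcal Q(CV)$, where $C$ depends only on $C_1$ and the model.*

The proof is given in Appendix B.

### 4.1 Arbitrary power functions

**Lemma 4.2.** *Suppose that $L\in\mathbb R_+^N$ satisfies*

$$D_V(w)\sum_n|w_n|L_n\ge|w|^2\qquad\text{for all }w\in\mathbb R^N. \tag{4}$$

*Then $C\log(1/V)\,L\in\mathcal Q(V)$.*

*Proof.* **Truncation.** We first reduce to the case $L_n\le CV^{-3}$ for all $n$. Let $L_n'=\min(L_n,V^{-3})$ and $U=\{n:L_n>V^{-3}\}$. Consider a unit vector $w$.

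If $|w_n|\ge V^2$ for some $n\in U$, then (1) gives $D_V(w)\sum_n|w_n|L_n'\ge1/C$.

Otherwise, let $w'$ be $w$ with its coordinates in $U$ set to zero. Then $|w-w'|\le\sqrt NV^2$. For small $V$ we have $|w'|\ge1/2$, and (1) gives $D_V(w)\ge D_V(w')/2$. Applying (4) to $w'$, we obtain $D_V(w)\sum_n|w_n|L'_n\ge1/8$.

Thus $CL'$ satisfies (4), and we replace $L$ by it. Taking $w=e_n$ in (4) also shows that $L_n\ge1/C$.

**Coordinates.** By John's theorem [12], there is a positive definite matrix $G$ such that the ellipsoid $\mathcal E=\{z:z^TG^{-1}z\le1\}$ satisfies $\mathcal E\subseteq Z_V\subseteq\sqrt N\mathcal E$.

By simultaneous diagonalization, there are a basis $v_1,\dots,v_N$ and numbers $t_i>0$ with

$$\operatorname{diag}(L_n^2)=\sum_iv_iv_i^T,\qquad G=\sum_it_i^2v_iv_i^T .$$

In particular $|v_{i,n}|\le L_n$ and $t_iv_i\in\mathcal E$.

Let $w_1,\dots,w_N$ be the dual basis. Then $D_V(w_i)\le\sqrt Nt_i$ and $\sum_n|w_{i,n}|L_n\le\sqrt N$. So (4) gives

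$$|w_i|^2\le Nt_i .$$

Also $t_i=w_i\cdot(t_iv_i)\le C|w_i|$. Hence both $t_i$ and $|w_i|$ are at most $C$.

**The run.** Let $\ell=(9/\eta)\log(1/V)$, for a small constant $\eta$ chosen below. Put

$$q_n^\circ=\lceil S_{max}+N\ell L_n\rceil,\qquad X_i=w_i\cdot(Q-q^\circ),\qquad x=\frac1N\sum_i\operatorname{sgn}(X_i)\,t_iv_i .$$

Transmit at rate $\lambda+x$. Stop at time $T$, or earlier if some $|X_i|$ exceeds $\ell$.

Since $x\in\mathcal E$, we have $f(x)\le V$. Since $Q=q^\circ+\sum_iX_iv_i$, before time $\tau$ we have $S_{max}\le Q_n\le C\ell L_n$. So the run is feasible, and $|Q[m]|\le V^{-4}$ for $m\le\tau$.

The increment $\Delta X_i$ has conditional mean $-\operatorname{sgn}(X_i)t_i/N$, and its modulus is at most $C\sqrt{t_i}\le C$. We use $|\sinh|\ge\cosh-1$. For a small constant $\eta$,

$$\mathbb E[\Delta\cosh(\eta X_i)\mid\mathcal F_m]\le-\frac{\eta t_i}{N}\big(\cosh(\eta X_i)-1\big)+C\eta^2t_i\cosh(\eta X_i)\le C .$$

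As $|X_i[0]|\le C$, we get $\mathbb E\cosh(\eta X_i[\tau])\le CT$. Therefore $\Pr\{\tau<T\}\le CTV^9\le1/2$.

Lemma 4.1 now gives $C\ell L\in\mathcal Q(CV)$. Finally, convexity gives $D_{V/C}\ge D_V/C$ for $C\ge1$. Applying the result to $CL$ and the budget $V/C$ completes the proof. ∎

### 4.2 Costs of power type

**Lemma 4.3.** *If $c$ is of power type at $\lambda$, then $CL^\pi(V)\in\mathcal Q(V)$ for every pattern $\pi$.*

*Proof.* **Coordinates.** Relabel the queues so that $J_j=\{1,\dots,d_j\}$, where $d_j=\dim W_j$.

For $d_{j-1}<i\le d_j$, let $w_i$ be the unique vector of $W_j$ whose restriction to $J_j$ is the $i$th unit vector. For $i>d$, let $w_i=e_i$. The matrix with rows $w_i$ is upper triangular with unit diagonal, and $w_1,\dots,w_{d_j}$ span $W_j$. Hence the dual basis $v_1,\dots,v_N$ has $v_{i,n}=0$ for $i<n$.

Let $x=\sum_ib_iv_i$. If $p_l=r_j$, then $u_l\in W_j$, and so $|u_l\cdot x|\le C\max_{i\le d_j}|b_i|$. By (2), there is $\delta\in(0,1]$ such that

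$$f(x)\le F(x)\le C\sum_{i\le d}|b_i|^{p_i}\qquad\text{whenever }\max_i|b_i|\le\delta . \tag{5}$$

Choose $\mu^\circ\in\Phi$ that vanishes on $B$. Then

$$f(\mu^\circ-\lambda)=0,\qquad w_i\cdot(\mu^\circ-\lambda)=0\quad\text{for }i\le d. \tag{6}$$

**The run.** The constants $K,\eta,\kappa,R$ below are chosen in that order, independently of $V$. The constant $K$ is a positive integer, and $\kappa/R\le\delta$. Put

$$\ell_i=V^{-1/p_i}\quad(i\le d),\qquad \ell_i=(9/\eta)\log(1/V)\quad(i>d).$$

For small $V$ we have $\ell_1\ge\dots\ge\ell_N$. Define

$$q_n^\circ=K\quad(n\in B),\qquad q_n^\circ=\Big\lceil S_{max}+\sum_i|v_{i,n}|\ell_i\Big\rceil\quad(n\notin B),$$

and let $X_i=w_i\cdot(Q-q^\circ)$. Stop at time $T$, or earlier if some $|X_i|$ exceeds $\ell_i$.

Because $v_{i,n}=0$ for $i<n$, before time $\tau$ we have

$$S_{max}\le Q_n\le C\ell_n\quad(n\notin B),\qquad Q_n=K+X_n\quad(n\in B). \tag{7}$$

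Call $m$ a *pause* if $Q_n[m]<S_{max}$ for some $n\in B$. Let $I[m]$ be the indicator of a pause. In a pause, transmit at rate $\mu^\circ$. Otherwise, transmit at rate $\lambda+\sum_ib_iv_i$, where

$$b_i=\frac{\kappa}{R+\ell_i-X_i}-\frac{\kappa}{R+\ell_i+X_i}\quad(i\le d),\qquad b_i=\delta\operatorname{sgn}(X_i)\quad(i>d).$$

Both choices are feasible by (7). Outside pauses, $\Delta X_i$ has conditional mean $-b_i$.

Let $\zeta$ be a constant that bounds every $|\Delta X_i|$ and $|\Delta Q_n|$. Put $\epsilon=\delta/(4\delta+8\zeta)\le1/4$.

**Pauses are rare.** We claim that $K$ and $\epsilon'>0$ can be chosen with the following property. Every positive bounded adapted process $g$ with $|\Delta g|\le\epsilon'g$ before time $\tau$ satisfies

$$\Sigma[Ig]\le\epsilon\,\Sigma[g]+Cg[0]. \tag{8}$$

This is trivial if $B$ is empty. Otherwise, choose $\eta_0>0$ such that $\mathbb Ee^{-\eta_0Y}\le1$ for every random variable with $|Y|\le\zeta$ and $\mathbb EY=\delta$. Let

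$$\chi=\sum_{n\in B}e^{-\eta_0Q_n}\in[0,N].$$

In a pause no queue of $B$ is served, so no term of $\chi$ increases. A term with $Q_n<S_{max}$ decreases in mean by at least

$$\gamma_0=e^{-\eta_0S_{max}}\min_n\big(1-\mathbb Ee^{-\eta_0A_n[1]}\big)>0 .$$

Outside a pause, a queue of $B$ with $Q_n<K$ has mean increment $\delta$, so its term does not increase in mean. A term with $Q_n\ge K$ increases by at most $e^{-\eta_0(K-\zeta)}$.

Since $\Delta(\chi g)=g[m]\Delta\chi+\chi[m+1]\Delta g$, we obtain

$$\mathbb E[\Delta(\chi g)\mid\mathcal F_m]\le\big(-\gamma_0I+Ne^{-\eta_0(K-\zeta)}+N\epsilon'\big)g .$$

Sum this up to $\tau$, and use $\chi[\tau]g[\tau]-\chi[0]g[0]\ge-Ng[0]$. This gives (8) when $K$ is large and $\epsilon'$ is small.

**The coordinates $i>d$.** Choose $\eta$ with $2\eta\zeta\le\min(1,\epsilon')$ and $2\eta\zeta^2\le\delta/4$. Let $g=\cosh(\eta X_i)$.

In every slot, $|\Delta g|\le2\eta\zeta g\le\epsilon'g$. Outside pauses, Taylor's formula bounds the conditional mean of $\Delta g$ by $-\delta\eta(g-1)+2\eta^2\zeta^2g$. Hence, in every slot,

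$$\mathbb E[\Delta g\mid\mathcal F_m]\le\delta\eta-\tfrac34\delta\eta\,g+\eta(\delta+2\zeta)Ig .$$

Summing and using (8) and $g[0]\le C$, we obtain

$$\mathbb Eg[\tau]+\tfrac12\delta\eta\,\Sigma[g]\le CT.$$

It follows that

$$\Pr\{|X_i[\tau]|>\ell_i\}\le CTV^9,\qquad\Sigma[\,|X_i|\,]\le CT. \tag{9}$$

**The coordinates $i\le d$.** Fix an integer $\nu$ with $\nu+2\ge9r_k$, and write $\ell=\ell_i$. Put

$$y_\pm=(R+\ell\mp X_i)^{-1},\qquad y=\max(y_+,y_-),\qquad\varphi=y_+^\nu+y_-^\nu,\qquad g=y^{\nu+2}.$$

If $R\ge2\zeta$, each of $y_\pm$ changes by at most a factor $2$ in one step. The second order Taylor remainder of $\Delta\varphi$ is then at most $C_2g$, where $C_2$ does not depend on $\kappa$ or $R$.

For the first order term,

$$b_i\frac{d\varphi}{dX_i}=\kappa\nu(y_+-y_-)(y_+^{\nu+1}-y_-^{\nu+1})\ge\frac{\kappa\nu}4\big(g-(2/\ell)^{\nu+2}\big).$$

To check this, note that $\min(y_+,y_-)\le1/\ell$. If $y\ge2/\ell$, the product of the two differences is at least $g/4$. If $y<2/\ell$, the right side is negative and the left side is not.

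In a pause, $\Delta X_i$ has conditional mean zero by (6). Therefore

$$\mathbb E[\Delta\varphi\mid\mathcal F_m]\le C_2g-\frac{\kappa\nu}4(1-I)g+\frac{\kappa\nu}4(2/\ell)^{\nu+2}.$$

Choose $\kappa$ with $3\kappa\nu/16\ge C_2+1$. Then choose $R\ge\max(2\zeta,\kappa/\delta)$ so large that $|\Delta g|\le\epsilon'g$.

We have $\varphi[0]+g[0]\le C\ell^{-\nu}$ and $\ell^2\le T$. Summing and using (8) with $\epsilon\le1/4$ gives

$$\mathbb E\varphi[\tau]+\Sigma[g]\le CT\ell^{-\nu-2}.$$

If $|X_i[\tau]|>\ell$, then $\varphi[\tau]\ge R^{-\nu}$. Also $\ell^{-\nu-2}\le V^9$, and

$$|b_i|^{p_i}\le\kappa^{p_i}y^{p_i}\le\kappa^{p_i}\ell^{-p_i}(1+\ell^{\nu+2}g).$$

Since $\ell^{-p_i}=V$, we conclude that

$$\Pr\{|X_i[\tau]|>\ell_i\}\le CTV^9,\qquad\Sigma[\,|b_i|^{p_i}]\le CVT. \tag{10}$$

**Conclusion.** By (9) and (10), $\Pr\{\tau<T\}\le CV\le1/2$. By (5), (6) and (10), $\Sigma[f(x)]\le CVT$. By (7) and (9), $\Sigma[Q_n]\le CL_n^\pi(V)T$. Also $|Q[m]|\le C/V$ for $m\le\tau$.

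Lemma 4.1 gives $CL^\pi(V)\in\mathcal Q(CV)$. Replacing $V$ by $V/C$ changes $L^\pi(V)$ by at most a constant factor. ∎

## 5 Asymptotic characterization of the tradeoff region

### 5.1 Arbitrary power functions

Lemmas 3.2 and 4.2 give the following result.

**Proposition 5.1.** *Assume A1, and let $\mathcal W(V)$ be the set of $L\in\mathbb R_+^N$ that satisfy (4). For all small $V$,*

$$C\log(1/V)\,\mathcal W(V)\ \subseteq\ \mathcal Q(V)\ \subseteq\ C^{-1}\,\mathcal W(V).$$

Thus, up to a logarithm, a vector of queue length targets can be met as soon as each workload taken alone permits it.

The logarithm cannot be dropped in general. Consider one queue with A2 and with $\lambda$ inside a linear piece of $c$ that excludes $0$. A constant satisfies (4), whereas Lemma 3.3 forces logarithmic growth.

**Corollary 5.2.** *Assume A1, and let $s_1\le\dots\le s_N$ be the semi-axes of the John ellipsoid of $Z_V$. The $i$th largest coordinate of every $L\in\mathcal Q(V)$ is at least $1/(Cs_i)$. Moreover, there is one $L\in\mathcal Q(V)$ whose $i$th largest coordinate is at most $C\log(1/V)/s_i$ for every $i$.*

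*Proof.* Let $o_1,\dots,o_N$ be the corresponding orthonormal axes, and let $O_i$ be the span of the first $i$ of them.

Some unit vector $w\in O_i$ vanishes on the $i-1$ largest coordinates of $L$. It satisfies $D_V(w)\le\sqrt Ns_i$. Lemma 3.2 gives the first claim.

For the second claim, consider the orthogonal matrix with rows $o_i$. By repeated Laplace expansion along the last row, we can relabel the queues so that all its leading principal minors have modulus at least $1/N!$. Hence there is $\epsilon\in(0,1)$, depending only on $N$, with the following property. Every unit vector within distance $\epsilon$ of $O_i$ has $|w_n|\ge\epsilon$ for some $n\le i$.

Given a unit vector $w$, take the least $i$ with $\operatorname{dist}(w,O_i)\le\epsilon$. Then $\operatorname{dist}(w,O_{i-1})>\epsilon$, so $D_V(w)\ge\epsilon s_i$. Therefore $L_n=1/(\epsilon^2s_n)$ satisfies (4), and Lemma 4.2 applies. ∎

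### 5.2 Costs of power type

**Proposition 5.3.** *Assume A1 and A2, and let $c$ be of power type at $\lambda$. The last condition always holds for the I-model, and holds for the R-model with subanalytic $P$. Let*

$$\mathcal U(V)=\bigcup_{\text{patterns }\pi}\{L:L\ge L^\pi(V)\}.$$

*For all small $V$,*

$$C\,\mathcal U(V)\ \subseteq\ \mathcal Q(V)\ \subseteq\ C^{-1}\,\mathcal U(V).$$

*Proof.* The first inclusion is Lemma 4.3.

For the second, let $L\in\mathcal Q(V)$. Since $Z_V$ is bounded, we can apply (2) to $t_0z$, for $z\in Z_V$ and a small fixed $t_0$. This gives $|u_i\cdot z|\le CV^{1/p_i}$. Hence

$$D_V(w)\le CV^{1/r_j}|w|\qquad\text{for }w\in W_j .$$

For a small constant $\epsilon>0$, define

$$J_j'=\{n:L_n\ge\epsilon V^{-1/r_j}\},\qquad B=\{n:L_n<\epsilon\log(1/V)\}.$$

Suppose that a unit vector $w\in W_j$ vanished on $J'_j$. Then $D_V(w)\sum_n|w_n|L_n\le C\epsilon$, which contradicts Lemma 3.2. So $J_j'$ is spanning for $W_j$. The sets $J_j'$ increase with $j$, and therefore contain a flag of bases.

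By Lemma 3.3, $B$ is pausable when $\epsilon$ is small. For small $V$ it is disjoint from $J'_k$. The flag and $B$ thus form a pattern $\pi$. Using $L\ge\lambda$ on $B$, we get $L\ge L^\pi(V)/C$. ∎

Every pattern has the same list of polynomial orders, namely $V^{-1/p_1},\dots,V^{-1/p_d}$. Spreading a workload over more queues therefore lowers no exponent. The only freedom in the polynomial orders is the choice of the queues that carry them.

**Corollary 5.4.** *Under the assumptions of Proposition 5.3, the following hold as $V\downarrow0$.*

1. *All queues of a set $U$ can be kept $O(\log(1/V))$ if and only if no nonzero vector of $W_k$ is supported in $U$.*
2. *They can all be kept $O(1)$ if and only if, in addition, $U$ is pausable.*
3. *The minimum total average queue length is $\Theta(V^{-1/r_1})$ if $k\ge1$. If $k=0$, it is $\Theta(1)$ when $0\in\Phi$, and $\Theta(\log(1/V))$ otherwise.*

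*Proof.* The condition in part 1 says that the complement of $U$ is spanning for $W_k$. The complement is then spanning for every $W_j$, and so contains a flag of bases. Complete this flag to a pattern with $B=\emptyset$ for part 1, and with $B=U$ for part 2.

Conversely, take the pattern that Proposition 5.3 supplies for small $V$. If the queues of $U$ are $O(\log(1/V))$, then $U$ is disjoint from $J_k$. If they are bounded, then $U\subseteq B$, and subsets of pausable sets are pausable.

Part 3 follows by reading off the largest coordinate of a pattern. ∎

**Remark 5.5.** If $c$ is twice differentiable at $\lambda$ with nonsingular Hessian, then (2) holds with $d=N$ and all $p_i=2$. All queues can then be kept at order $1/\sqrt V$ together, without the logarithmic factor in the upper bound of [3].

## 6 Examples

Assumptions A1 and A2 hold in all the examples.

### 6.1 Two integer valued queues

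The following table settles, over all policies, the cases discussed heuristically in [1, Section 5.8.3]. The cell $\Phi$ is the one with $\lambda$ in its relative interior.

| Cell $\Phi$ | Minimal orders of $(\overline Q_1,\overline Q_2)$ |
|---|---|
| Two-dimensional, containing $0$ | Both queues are bounded. |
| Two-dimensional, not containing $0$ | Queue $n$ can be bounded exactly when $\Phi$ meets $\{\mu_n=0\}$, but both cannot be bounded together. A queue that is not bounded has order $\log(1/V)$. |
| Edge with normal $w$ | One queue $n$ has order $1/V$, and any $n$ with $w_n\ne0$ may be chosen. The other queue $n'$ is bounded if $\Phi$ meets $\{\mu_{n'}=0\}$, and has order $\log(1/V)$ otherwise. |
| Vertex | Both queues have order $1/V$. |

For an edge parallel to neither axis, [1] anticipates logarithmic growth of the total queue length, stated there as an $\Omega(\log(1/V))$ bound. The true order is $1/V$. Bounds on individual queues cannot detect this, because each queue can be kept $O(\log(1/V))$.

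For instance, take one fade state, $S_{max}=2$, $P(s)=(s_1+s_2)^2$ and $\lambda=(\frac12,\frac12)$. Near $\lambda$,

$$c(\mu)=\max\{\mu_1+\mu_2,\ 3(\mu_1+\mu_2)-2\},$$

and $\Phi$ is the segment from $(1,0)$ to $(0,1)$. The minimal orders are $(1/V,1)$ and $(1,1/V)$.

### 6.2 A coded relay

Suppose that a relay sends two flows in one coded broadcast, at power $P(s)=e^{\max(s_1,s_2)}-1$. Take the R-model with $\lambda_1=\lambda_2$.

Here $c=P$, and $F(z)$ is comparable to $|z_1-z_2|+(z_1+z_2)^2$ near $0$. Thus $W_1=\operatorname{span}\{(1,-1)\}$ with $r_1=1$, and $W_2=\mathbb R^2$ with $r_2=2$.

The minimal orders are $(1/V,1/\sqrt V)$ and $(1/\sqrt V,1/V)$. The system is symmetric, but each minimal choice favours one of the users.

### 6.3 Spanning trees

Let the queues be the edges of a connected bipartite graph. Suppose that each vertex $a$ pays for its total rate, so that in the R-model

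$$P(s)=\sum_a\Big(\exp\Big(\sum_{n\ni a}s_n\Big)-1\Big).$$

Then $F(z)$ is comparable to $\sum_a(\sum_{n\ni a}z_n)^2$ near $0$. So $k=1$, $r_1=2$, and $W_1$ is the row space of the incidence matrix. Its bases are the spanning trees. The set $\Phi$ consists of the rates in the box with the same vertex totals as $\lambda$.

The queues of order at least $1/\sqrt V$ must therefore contain a spanning tree. Any spanning tree suffices, with all other queues $O(\log(1/V))$. All other queues can be bounded exactly when the tree alone can carry the vertex totals.

Such a tree exists if $S_{max}$ is at least the largest vertex total, because a vertex of a transportation polytope is supported on a forest. For the complete bipartite graph with $b$ vertices on each side, only $2b-1$ of the $b^2$ queues then have to grow.

### 6.4 Every real flag occurs

Take any linearly independent $u_1,\dots,u_d$ and any $p_i\ge1$. In the R-model, let

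$$P(s)=\sum_{i\le d}\big(|u_i\cdot(s-\lambda)|^{p_i}-|u_i\cdot\lambda|^{p_i}\big)+\beta\sum_ns_n .$$

For large $\beta$ this function is convex and increasing, with $P(0)=0$. It has $F(z)=2\sum_i|u_i\cdot z|^{p_i}$ near $0$. Hence every flag of real subspaces, with any exponents $1\le r_1<\dots<r_k$, arises in Proposition 5.3.

## 7 Conclusions

Under A1, the workload inequalities determine the individual average queue lengths up to a logarithm, for every continuous power function. Under A2 and for costs of power type, the region is determined up to a constant by two objects. A flag of subspaces specifies which queues can carry the polynomial growth rates. The set $\Phi$ specifies which of the other queues can stay bounded.

Our lower bounds hold for all policies, and so also for the monotone stationary policies of [1]. Our upper bounds use policies with a counter and a reset mode, and we have not shown that monotone stationary policies attain them. The constants depend on $N$ and $\lambda$. A constant-factor description for costs that are not of power type remains open.

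## Appendix A. Proof of Lemma 2.1

**I-model.** Here $c(\mu)$ is the value of a linear program with right hand side $\mu$, so $c$ is polyhedral. For $z$ near $0$,

$$F(z)=\max_{\theta\in\partial c(\lambda)}\theta\cdot z-\min_{\theta\in\partial c(\lambda)}\theta\cdot z .$$

This is a seminorm whose kernel is the orthogonal complement of the differences of subgradients. So (2) holds with all $p_i=1$.

**R-model.** For smooth convex functions of finite type, a decomposition of this kind is due to Schulz [13]. We need a nonsmooth version. We use the following standard facts about the structure $\mathbb R_{an}$ [14, 15].

- Compact subanalytic sets are definable, and definable sets are closed under Boolean operations and projections.
- A definable family of nonempty sets has a definable selection.
- A bounded definable function of $t>0$ has a convergent Puiseux expansion for small $t$.

By Carathéodory's theorem, the minimum that defines $c$ may be taken over laws with at most $N+2$ atoms in each fade state. Hence $c$ is definable, and so is $F$ on its domain.

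For $v\in\mathbb R^N$, let $\operatorname{ord}(v)$ be the leading exponent of $t\mapsto F(tv)$ as $t\downarrow0$. Put $\operatorname{ord}(v)=\infty$ if this function vanishes for small $t$. Finite orders are rational, and they are at least $1$ because $F$ is Lipschitz near $0$.

Since $F$ is convex and even, each set $E_p=\{v:\operatorname{ord}(v)\ge p\}$ is a subspace. Choose a basis $v_1,\dots,v_N$, with orders $p_1\le\dots\le p_N$, such that every $E_p$ is spanned by the $v_i$ with $p_i\ge p$. Let $d$ be the number of finite orders, and let $(u_i)$ be the dual basis. For small $z$,

$$F(z)\le\frac1N\sum_iF\big(N(u_i\cdot z)v_i\big)\le C\sum_{i\le d}|u_i\cdot z|^{p_i}.$$

For the reverse inequality, fix $i\le d$ and a small closed ball about $0$ on which $F$ is Lipschitz. For small $t>0$, let $z(t)$ be a definable minimizer of $F$ over the points of this ball with $u_i\cdot z=t$. As $F$ is even, it suffices to show that $F(z(t))\ge t^{p_i}/C$.

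Suppose that this fails. By Puiseux expansion, $F(z(t))=O(t^a)$ for some $a>p_i$. Also

$$z(t)=\sum_{l=0}^{M}t^{l/q}z_l+O(t^a)$$

for some integers $q\ge1$ and $M\ge aq$. Since $u_i\cdot z(t)=t$ and $a>1$, we have $u_i\cdot z_q=1$.

The numbers $2^{-l/q}$, for $0\le l\le M$, are distinct. By the invertibility of the Vandermonde matrix, there are reals $\beta_0,\dots,\beta_M$ with

$$\sum_{s=0}^M\beta_s2^{-sl/q}=\mathbb I\{l=q\}\qquad(0\le l\le M).$$

With $\beta=\sum_s|\beta_s|$, we obtain

$$\frac1\beta\sum_s\beta_s\,z(2^{-s}t)=\frac t\beta z_q+O(t^a).$$

The left side is a convex combination of the points $\pm z(2^{-s}t)$, so $F$ is $O(t^a)$ there. By the Lipschitz property, $F(tz_q/\beta)=O(t^a)$.

Thus $z_q\in E_a$. This subspace is spanned by basis vectors other than $v_i$, so $u_i\cdot z_q=0$, a contradiction. ∎

## Appendix B. Proof of Lemma 4.1

**Resets.** During a reset, serve

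$$S_n=\min\big(S_{max},(Q_n-q_n^\circ)^+\big).$$

This is feasible in both models. Let $Y=Q-q^\circ$ and $\delta_0=\min_n\min(\lambda_n,S_{max}-\lambda_n)>0$.

The mean increment of $Y_n$ is at most $-\delta_0$ when $Y_n\ge S_{max}$, and at least $\delta_0$ when $Y_n\le0$. Hence

$$\mathbb E[\Delta|Y|^2\mid\mathcal F_m]\le-2\delta_0|Y|+C .$$

By concavity of the square root, $|Y|$ has drift at most $-\delta_0/2$ whenever $|Y|>C_0$, for a suitable constant $C_0$. The reset ends as soon as $|Y|\le C_0$.

Let $\varsigma$ be its duration. The increments of $|Y|$ are bounded, so Azuma's inequality gives $\Pr\{\varsigma>m\}\le e^{-m/C}$ for $m\ge4|Y[0]|/\delta_0$. Therefore

$$\mathbb E\varsigma^2\le C(1+|Y[0]|)^2 .$$

A reset that follows a run starts with $|Q|\le V^{-4}$. Its mean duration is at most $CV^{-4}$. The mean of the sum of $|Q[m]|$ over the reset is at most

$$\mathbb E[\varsigma(V^{-4}+C\varsigma)]\le CV^{-8}\le CT .$$

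**Cycles.** The policy begins with a reset from the initial state, which contributes a finite amount to each expected sum below. It then repeats cycles, each consisting of a run and a reset.

Given the past, each cycle length $T_l$ has mean at least $T/2$. For fixed $V$, the conditional second moments of the $T_l$ are uniformly bounded.

Suppose that a nonnegative process has conditional mean sum at most $rT/2$ over each cycle. This is at most $r$ times the conditional mean length of the cycle. Sum over the cycles that begin before slot $M$. There are at most $M$ of them, and their total length is at most $M+\max_{l\le M}T_l$. This length has mean at most $M+O(\sqrt M)$. Hence the upper time average of the mean of the process is at most $r$.

Applied to $Q_n$, this gives $\overline Q_n\le CL_n$. Next apply it to

$$\mathbb E\big[P(H[m+1],S[m+1])-c(\lambda)-\theta\cdot(S[m+1]-\lambda)\mid\mathcal F_m\big].$$

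This quantity is at least $f(x[m])\ge0$. It equals $f(x[m])$ during runs, and is at most $C$ during resets. Its mean sum over a cycle is at most $C_1VT+CV^{-4}\le CVT$. So its upper time average is at most $CV$.

Finally, the $\overline Q_n$ are finite, so (3) shows that the time average of $\mathbb ES[m]-\lambda$ tends to zero. Therefore $\overline P\le c(\lambda)+CV$. ∎
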